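\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tN}{\widetilde{\mathcal{N}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dK}{d_{\mathrm{Kol}}}

\begin{document}

\title{Uniform-in-Time Gaussian Approximation of\\ Heterogeneous Bike Sharing Systems}
\author{Claude}
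\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bike sharing system runs for years, and the proportion of its stations that are empty or full never stops fluctuating. Tao and Pender proved a functional central limit theorem for these fluctuations. It holds on bounded time intervals, has no rate, and assumes constant demand, exponential trips and destinations independent of the origin. We prove a quantitative version that is uniform in time and allows time-varying demand, origin-destination routing and non-exponential trips, including lognormal ones. For a network of $N$ stations we assume bounded capacities, a fleet of order $N$, demand rates bounded above and below, well-connected routing that spreads each trip over order $N$ stations, and trip times that have finite variance and end with an exponential phase. For nondegenerate performance measures, and after a warm-up time independent of $N$, the fluctuation process can be coupled with a Gaussian process up to any time $T$ with uniform error $O(N^{-1/2}\log N\log(NT))$. Under the same conditions, scalar measures satisfy a Berry--Esseen bound of the optimal order $N^{-1/2}$, uniformly in time. Without warm-up or nondegeneracy, the coupling holds with $N^{-1/6}$ in place of $N^{-1/2}$. Stability of the mean field is proved rather than assumed.
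\end{abstract}

\section{Introduction}

Docked bike sharing is now part of public transport in many cities. A rider is turned away when the starting station has no bike, and is delayed when the destination has no free dock. An operator therefore wants to know how many stations will be empty or full, and how far this number may stray from its forecast.

Tao and Pender \cite{TP} studied this question for a network of $N$ stations with finite capacities. Their main result, \cite[Theorem 5.1]{TP}, states that the empirical measure of the stations, centered at its mean field limit and multiplied by $\sqrt N$, converges weakly to an Ornstein--Uhlenbeck (OU) process. This gives approximate confidence intervals for the usual performance measures.

That theorem does not say how accurate the approximation is, or for how long it stays accurate. Its proof uses Gronwall's lemma, with constants that grow exponentially in time. It also leaves out three features of real systems that its authors point to. Demand follows the rush hours, the destination of a rider depends on the origin, and recorded trip times look lognormal. With these features, the state of the network has no Markovian summary of fixed dimension, and the mean field need not have an equilibrium.

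We treat these issues together. The starting observation is that, in suitable coordinates, the linearized mean field equation is the forward equation of a Markov process, which describes one spare bike. The spare bike forgets where it started, whatever the state of the network. This replaces Gronwall's lemma.

\subsection{Main Contributions of Paper}

All results hold under Assumption~\ref{ass}. It asks for bounded capacities, a fleet of order $N$, demand bounded above and below, and spread-out, well-connected routing. Each trip is a cruise of finite variance followed by an exponential phase, and no bike is cruising at time $0$.

\begin{itemize}
\item We show that the mean field approximation has bias $O(1/N)$ at all times, and sample path error $O(\sqrt{\log(NT)/N})$ up to time $T$ (Theorem~\ref{thm:lln}).
\item For nondegenerate performance measures, we couple the fluctuation process with its OU approximation on $[t_0,T]$ with uniform error $O(N^{-1/2}\log N\log(NT))$, where $t_0$ is a constant (Theorem~\ref{thm:clt}). The functional central limit theorem thus survives as long as $\log T=o(\sqrt N/\log N)$. On all of $[0,T]$, and without nondegeneracy, we obtain the bound with $N^{-1/6}$ in place of $N^{-1/2}$.
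\item For scalar nondegenerate measures, we prove a Berry--Esseen bound $C/\sqrt N$ valid for all $t\ge t_0$. For measures that count stations or bikes we prove a matching lower bound (Theorem~\ref{thm:be}).
\item For periodic data, we show that the mean field approaches a periodic regime that depends on the initial state only through the fleet size, and that the Berry--Esseen bound passes to this regime (Corollary~\ref{cor:per}).
\end{itemize}

\subsection{Organization of Paper}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:mf} treats the mean field limit and its stability. Section~\ref{sec:diff} contains the main theorem. Periodic demand is the subject of Section~\ref{sec:ext}, and Section~\ref{sec:conc} lists what remains open. The proofs that are not given in the text are in the Appendix.

\section{History and Literature Review}\label{sec:lit}

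George and Xia \cite{GX} modeled vehicle sharing as a closed queueing network. Mean field models with finite capacities are due to Fricker and Gast \cite{FG} and to Fricker, Gast and Mohamed \cite{FGM}. Fricker and Tibi \cite{FT} studied large product form networks in steady state, and Fayolle and Fricker \cite{FF} studied the convergence to equilibrium of homogeneous mean field equations. The central limit theorem of \cite{TP} was carried over in \cite{TP2} to riders who use smartphone information. Recently, Mohamed \cite{Moh} proved a law of large numbers on bounded time intervals for a spatial model with distance-dependent exponential trips. As in that paper, we reveal the destination of a trip only on arrival. Neither of the two models contains the other.

There is also a general theory. Kurtz \cite{Kurtz} used the Koml\'os--Major--Tusn\'ady coupling \cite{KMT} to approximate the fluctuations of density dependent chains with error $O(N^{-1/2}\log N)$ on bounded intervals. The result closest to ours is that of Prodhomme \cite{Pro}, who extended this to times $\exp(o(\sqrt N))$. He assumes a fixed dimension, finitely many jump types, time-independent rates and an exponentially stable equilibrium. Where his theorem applies, it is sharper than ours by a logarithm and needs no warm-up. Our model need not satisfy any of these four hypotheses.

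For heterogeneous mean field systems, the bias was estimated by Allmeier and Gast \cite{AG} on finite horizons, and steady state errors were studied by Ying \cite{Ying}. Cohen and Huffman \cite{CH} proved uniform-in-time rates for finite state mean field jump processes. Quantitative central limit theorems that are uniform in time are known for interacting diffusions; see Bernou and Duerinckx \cite{BD} and Bourguin and Spiliopoulos \cite{BS}.

Several of our tools are borrowed. Evaluating the limiting flow along the stochastic process is standard \cite{Gast,AG,DT,CH}. The spare bike is a mean field analogue of the second class particle \cite{Lig}, and we couple two such bikes as in renewal theory \cite{Lin}. Bounding a Wasserstein distance by the velocity of an interpolation goes back to Otto and Villani \cite{OV}, and was developed for normal approximation by Bonis \cite{Bon} and by Fang and Koike \cite{FK}. The Berry--Esseen proof uses a differential equation for a characteristic function, in the spirit of Tikhomirov \cite{Tik}. Our additions are the stability estimate for the network (Proposition~\ref{prop:mix}), a steering property of its OU process (Lemma~\ref{lem:steer}), and a dyadic splitting of each jump that turns these two facts into a coupling.

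\section{Bike-Sharing Queueing Model}\label{sec:model}

There are $N\ge2$ stations and $M$ bikes. Station $i$ has $K_i\ge 1$ docks and holds $X_i(t)$ bikes at time $t$. Riders come to the stations according to independent Poisson processes with rates $\lambda_i(t)$. A rider who finds no bike is lost.

A \emph{trip} is a pair $(u,q)\in\RR\times\RR_+^N$. The rider cruises until time $u$, and from then on the trip ends at station $j$ at rate $q_j$. The final phase is thus exponential with rate $|q|=\sum_jq_j$, and the destination is $j$ with probability $q_j/|q|$. A rider who takes a bike at station $i$ at time $t$ draws a trip from a law $\pi^-_{i,t}$. A rider whose trip ends at station $i$ at time $t$ docks the bike if there is room, and otherwise draws a new trip from a law $\pi^+_{i,t}$. Both laws are carried by $\{u\ge t\}$. All data are measurable in $t$, and no continuity is required.

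\begin{assumption}\label{ass}
There are an integer $L\ge2$ and a random variable $d_*\ge0$ with $\E d_*^2<\infty$ such that the following hold for all $i,j,t$ and both signs.
\begin{itemize}
\item[i)] $K_i<L$, and $M/N$ and $\lambda_i(t)$ lie in $[1/L,L]$.
\item[ii)] Every trip has $\max_jq_j\le L/N$ and $|q|\ge1/L$.
\item[iii)] $\pi^\pm_{i,t}(u-t>r)\le\PP(d_*>r)$ for all $r\ge0$.
\item[iv)] $\int\one_{\{u-t\le L\}}\,(q_j/|q|)\,d\pi^\pm_{i,t}\ge P_{ij}$, where $P$ is a nonnegative matrix and, for some $1\le m\le L$, all entries of $P^m$ are at least $1/(LN)$.
\item[v)] The initial state is deterministic, and every trip in progress at time $0$ has $u\le0$.
\end{itemize}
\end{assumption}

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and the law of $d_*$. They may change from line to line. Random initial states can be handled by conditioning.

The setting of \cite[Theorem 5.1]{TP} corresponds to $u=t$, $q_j=1/N$, equal capacities and constant rates $\lambda_i$. A routing matrix $P_{ij}(t)$ with entries of order $1/N$ is obtained by taking $q_j=\mu P_{ij}(t)$. Condition iv) also allows a rider to reach only a part of the city in one trip.

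As for trip times, let $g$ be an absolutely continuous density on $[0,\infty)$ with finite variance and $g'\ge-\mu g$. Laplace transforms show that $g$ is the convolution of the exponential law of rate $\mu$ with the probability measure $\mu^{-1}g(0)\delta_0+(g+g'/\mu)\,dx$. Such trip times are therefore covered. They include all lognormal laws and all gamma laws of shape at least one. Since $u$ and $q$ may be dependent, the trip time may also vary with the origin, the time of day and the zone of the destination, provided that each zone contains order $N$ stations.

\begin{table}[ht]
\centering
\caption{Notation}
\begin{tabular}{ll}
\hline\hline
$Z_t$, $z_t$ & State of the network and its mean field approximation\\
$Y^N_t$, $y_t$ & Performance measure and its mean field approximation\\
$D^N_t$, $G_t$ & Fluctuation process and its Gaussian approximation\\
$R_t$, $b_t$, $\Psi_{s,t}$ & Jump measure, drift and mean field flow\\
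$Q^z_t$, $\Phi_{s,t}$ & Generator and transition kernel of the spare bike\\
$d_t(x)$ & Remaining cruise time of a bike in position $x$\\
\hline
\end{tabular}
\end{table}

\subsection{An Empirical Measure Model}

We record the positions of the bikes, filling the docks of each station from the bottom. Let $S$ be the disjoint union of the docks $(i,k)$, $1\le k\le K_i$, and the trips that satisfy ii). Put
\[
Z_t=\frac1N\Big(\sum_{i}\sum_{k=1}^{X_i(t)}\delta_{(i,k)}+\sum_{\text{trips $x$ in progress}}\delta_x\Big).
\]
Let $\cM$ be the space of finite signed measures on $S$ with the total variation norm $\|\cdot\|$, and write $z(g)=\int g\,dz$. With the conventions $z(i,0)=1/N$ and $z(i,K_i+1)=0$, set
\[
\nu_i^z(k)=N\big(z(i,k)-z(i,k+1)\big),\qquad 0\le k\le K_i .
\]
Let $\cZ$ be the closed convex set of nonnegative $z\in\cM$ of mass at most $L$ for which every $\nu_i^z$ is a probability vector. Then $Z_t\in\cZ$, and $\nu_i^{Z_t}$ is the point mass at $X_i(t)$.

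For a trip $x=(u,q)$ put $h_j(t,x)=q_j\one_{\{u\le t\}}$ and $d_t(x)=(u-t)_+$. Both functions are zero on docks. Bikes reach station $j$ at rate $a_j(t,z)=Nz(h_j(t,\cdot))\le L^2$. It is convenient to write
\[
\pi_t^{i,0}=\pi^-_{i,t},\qquad \pi_t^{i,k}=\delta_{(i,k)}\quad(1\le k\le K_i),\qquad \pi_t^{i,K_i+1}=\pi^+_{i,t}.
\]
For a move $e=(x,x')\in S^2$, let $\Delta_e=\delta_{x'}-\delta_x$ and $d_t(e)=d_t(x)\vee d_t(x')$. The process $Z$ is Markov. It jumps by $\Delta_e/N$ at rate $NR_t(Z_{t-},de)$, where $R_t=\sum_jR_t^j$ and
\begin{equation}\label{eq:R}
R^j_t(z,\cdot)=\frac{\lambda_j(t)}N\sum_{k=1}^{K_j}\nu_j^z(k)\,\delta_{(j,k)}\otimes\pi_t^{j,0}
+\sum_{k=0}^{K_j}\nu_j^z(k)\,\big(h_j(t,\cdot)z\big)\otimes\pi_t^{j,k+1}.
\end{equation}
The two sums describe pickups at $j$ and arrivals at $j$. We write $\tN(ds,de)$ for the compensated counting measure of the moves. The drift is $b_t(z)=\int\Delta_e\,R_t(z,de)$.

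Both $R_t$ and $b_t$ are polynomials of degree two in $z$. For $z\in\cZ$, the measure $R_t(z,\cdot)$ and its derivatives in unit directions are signed mixtures of measures $\delta_x\otimes\pi_t^{j,k}$ with $d_t(x)=0$. The mixing weights have total variation at most $C$, because $h_j\le L/N$. By iii), for $l=0,1,2$ and every nondecreasing $g\ge0$,
\begin{equation}\label{eq:Rbound}
\int g(d_t(e))\,\big|D^lR_t(z)[\zeta_1,\dots,\zeta_l]\big|(de)\le C\,\E g(d_*)\,\|\zeta_1\|\cdots\|\zeta_l\| .
\end{equation}

A \emph{performance measure} is a process
\[
Y_t^N=\frac1N\sum_{i=1}^N\phi_i(X_i(t)),\qquad \phi_i:\{0,\dots,K_i\}\to\RR^n,\quad n\le L,
\]
whose increments $f(i,k)=\phi_i(k)-\phi_i(k-1)$ satisfy $|f|\le L$. Setting $f=0$ on trips, we have $Y_t^N=N^{-1}\sum_i\phi_i(0)+Z_t(f)$. We call the measure \emph{nondegenerate} if all eigenvalues of
\[
A=\frac1N\sum_{i,k}f(i,k)f(i,k)^\top
\]
are at least $1/L$. The proportion of empty stations, the proportion of full stations and the number of bikes in circulation per station are each nondegenerate.

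The empirical measure studied in \cite{TP} lists the proportions of stations with $0,1,\dots,K$ bikes, where $K=\max_iK_i$. It is an affine function of the measure given by $\phi_i(k)=(\one_{\{k\ge l\}})_{1\le l\le K}$. The latter is nondegenerate if at least $N/L$ stations have capacity $K$, and in particular if all capacities are equal.

\subsection{Preliminaries}

The mean field equation is
\begin{equation}\label{eq:ode}
\dot z_t=b_t(z_t),
\end{equation}
understood in integrated form, with integrals of measures taken setwise. For $\theta=1/(2L^2)$, the map $B_t(z)=z+\theta b_t(z)$ sends $\cZ$ into $\cZ$. Indeed, it preserves mass, it applies one step of a birth and death chain to each $\nu^z_j$, and it removes at most a fraction $\theta L$ of the mass of any set of trips. Picard iteration of
\[
z_t=\ee^{-(t-s)/\theta}z+\theta^{-1}\int_s^t\ee^{-(t-v)/\theta}B_v(z_v)\,dv
\]
therefore gives a unique global solution $\Psi_{s,t}(z)\in\cZ$ for each $z\in\cZ$. By the implicit function theorem in $C([s,t];\cM)$, the flow is infinitely differentiable in $z$ on a neighborhood of $\cZ$.

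Let $F$ be a measurable function with values in a separable Hilbert space. We call $F$ \emph{smooth} if it is $C^2$ near $\cZ$ and $DF(z)\zeta=\int F'(z,x)\zeta(dx)$ for a bounded measurable $F'$. We put $[F]=\sup_{\cZ}(\|DF\|+\|D^2F\|)$. The functions used below are built from $R$, $\Psi$ and $D\Psi$, and their derivatives have this integral form by \eqref{eq:R}, Proposition~\ref{prop:lin} and \eqref{eq:D2}. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

We use two known results.

\begin{lemma}[Bounding martingales, after Pinelis \cite{Pin}]\label{lem:mart}
Let $m$ be a Hilbert space valued stochastic integral against $\tN$. Suppose that its integrand has norm at most $a$, and that its total predictable quadratic variation is at most a constant $v$. Then $\|m_t\|_p\le C(\sqrt{pv}+pa)$ for $p\ge2$, with $C$ absolute.
\end{lemma}

\begin{proof}
The Hessian of $x\mapsto\cosh(\theta|x|)$ has norm at most $\theta^2\cosh(\theta|x|)$. Hence the process $\cosh(\theta|m_t|)\exp(-2\theta^2\langle m\rangle_t)$ is a supermartingale for $0<\theta\le1/a$. Apply Markov's inequality, optimize in $\theta$, and integrate the tail.
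\end{proof}

\begin{lemma}[Superposition principle]\label{lem:sup}
Let $U_s,V_s$, $0\le s\le T$, be jointly measurable random vectors in $\RR^d$. Suppose that the law of $U_s$ is weakly continuous in $s$, that $\int_0^T\E|V_s|^2ds<\infty$, and that
\[
\E H(U_s)-\E H(U_0)=\int_0^s\E[\nabla H(U_v)\cdot V_v]\,dv\qquad\text{for all }H\in C_c^\infty(\RR^d),\ s\le T.
\]
Then the laws of $U_0$ and $U_T$ have a coupling in which $\|U_T(a)-U_0(a)\|_p\le\int_0^T\|V_s(a)\|_p\,ds$ for every coordinate $a$ and every $p\ge1$.
\end{lemma}

\begin{proof}
The laws solve the continuity equation with velocity field $\E[V_s\mid U_s=\cdot\,]$. By \cite[Theorem 8.2.1]{AGS}, they are the marginals of a random absolutely continuous integral curve of this field. Couple by the endpoints of that curve, and use the inequalities of Minkowski and Jensen.
\end{proof}

\section{Mean Field Limit}\label{sec:mf}

We start the mean field from the true initial state and put
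\[
z_t=\Psi_{0,t}(Z_0),\qquad y_t=\frac1N\sum_i\phi_i(0)+z_t(f).
\]
These objects use the parameters of the given network. We do not need those parameters to converge as $N$ grows.

\begin{theorem}[Uniform Functional Law of Large Numbers]\label{thm:lln}
Under Assumption~\ref{ass}, every performance measure satisfies, for all $T\ge1$,
\[
\sup_{t\ge0}\big|\E Y^N_t-y_t\big|\le\frac CN,\qquad \E\sup_{t\le T}|Y_t^N-y_t|\le C\sqrt{\frac{\log(NT)}N}.
\]
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:conc}, stated below, with $F(z)=z(f)$. It gives the first bound, and also $\|Y^N_t-y_t\|_p\le C\sqrt{p/N}$. The number of moves in a time interval of length $1/N$ is dominated by a Poisson variable of mean $C$, and $y$ is Lipschitz. So, for all $t$ and $p\ge2$,
\begin{equation}\label{eq:osc}
\Big\|\sup_{t\le t'\le t+1/N}\big|(Y^N_{t'}-y_{t'})-(Y^N_t-y_t)\big|\Big\|_p\le \frac{Cp}N .
\end{equation}
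Take $p=2+\log(NT)$. The $L^p$ norm of a maximum of at most $NT+1$ variables is then at most $C$ times the largest of their norms. A grid of mesh $1/N$ gives the second bound when $p\le N$. When $p>N$ it follows from $|Y^N_t-y_t|\le C$.
\end{proof}

For $z\in\cZ$, let $Q_t^z$ be the generator of the following jump process on $S$, which we call the \emph{spare bike}.
\begin{itemize}
\item From a dock $(j,k)$, it jumps according to $\pi_t^{j,k-1}$ at rate $\lambda_j(t)$, and according to $\pi_t^{j,k+1}$ at rate $a_j(t,z)$.
\item From a trip $x$, it \emph{arrives at} station $j$ at rate $h_j(t,x)$. Its new position then has law $\sum_k\nu_j^z(k)\pi_t^{j,k+1}$.
\end{itemize}
An \emph{environment} is a continuous path $\tilde z$ in $\cZ$. We write $\Phi_{s,t}$ for the transition kernels generated by $Q_t^{\tilde z_t}$.

\begin{proposition}[The Linearized Drift is a Generator]\label{prop:lin}
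For $z\in\cZ$ we have $Db_t(z)\zeta=\zeta Q_t^z$. Consequently $D\Psi_{s,t}(z)\zeta=\zeta\Phi_{s,t}$ in the environment $\Psi_{s,\cdot}(z)$. Any two solutions $z,z'$ of \eqref{eq:ode} in $\cZ$ satisfy
\begin{equation}\label{eq:mid}
z_t-z_t'=(z_0-z_0')\Phi_{0,t}\qquad\text{in the environment }(z+z')/2 .
\end{equation}
This applies in particular to the solution $z'=0$.
\end{proposition}

\begin{proposition}[The Spare Bike Forgets its Start]\label{prop:mix}
There are a constant $T_0\ge1$ and nonincreasing functions $\beta,\rho:\RR\to[0,2]$, integrable on $[0,\infty)$, with the following properties. They depend only on $L$ and the law of $d_*$, and in every environment:
\begin{itemize}
\item[a)] $(\delta_x\Phi_{s,t})(d_t>r)\le\beta(r)$ for all $r$ and all $t\ge s+d_s(x)$;
\item[b)] $(\delta_x\Phi_{s,t})(h_j(t,\cdot))\ge c/N$ for all $j$ and almost all $t\ge s+d_s(x)+T_0-1$;
\item[c)] $\|\Delta_e\Phi_{s,t}\|\le\rho(t-s-d_s(e))$ for all $e\in S^2$ and $t\ge s$.
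\end{itemize}
\end{proposition}

For $r,d\ge0$ define $\bar\rho(r)=\E\rho(r-d_*)$ and
\[
\kappa(r,d)=\min\big\{1,\ \rho(r/4-d)+(1+d)\bar\rho(r/4)\big\},\qquad \bar\kappa(r)=\E\big[(1+d_*)\kappa(r,d_*)\big].
\]
The function $\kappa$ is nonincreasing in $r$ and nondecreasing in $d$, and $\int_0^\infty\kappa(r,d)\,dr\le C(1+d)$. Since $\E d_*^2<\infty$, the function $\bar\kappa$ is bounded, nonincreasing and integrable.

The \emph{response} at time $t$ to a move $e$ made at time $s$ from the state $z$ is
\[
J_s(t;z,e)=\one_{\{t\ge s\}}\,\big(D\Psi_{s,t}(z)\Delta_e\big)(f)\in\RR^n .
\]

\begin{proposition}[Derivatives of the Flow]\label{prop:der}
For $z\in\cZ$, $t\ge s$ and $l=1,2,3$,
\[
\|D^l\Psi_{s,t}(z)\|\le C,\qquad \big\|D^l\Psi_{s,t}(z)[\Delta_e,\cdot,\dots,\cdot]\big\|\le C\kappa(t-s,d_s(e)).
\]
For $t>s$, the functions $J_s(t;z,e)$ and $\partial_tJ_s(t;z,e)$, and their first two derivatives in $z$, are bounded by $C\kappa(t-s,d_s(e))$.
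\end{proposition}

These three propositions are proved in the Appendix. They lead to the estimate that drives the rest of the paper.

\begin{proposition}[Bounding Smooth Functions]\label{prop:conc}
For smooth $F$, $t\ge0$ and $p\ge2$,
\[
|\E F(Z_t)-F(z_t)|\le C[F]/N,\qquad \|F(Z_t)-F(z_t)\|_p\le C[F]\sqrt{p/N}.
\]
\end{proposition}

\begin{proof}
Put $F_s=F\circ\Psi_{s,t}$ and $\nabla_eF_s(z)=F_s(z+\Delta_e/N)-F_s(z)$. The flow property gives $\partial_sF_s(z)=-DF_s(z)b_s(z)$ in integrated form. Hence
\begin{equation}\label{eq:master}
dF_s(Z_s)=\int\nabla_eF_s(Z_{s-})\,\tN(ds,de)+\int\big(N\nabla_eF_s(Z_s)-DF_s(Z_s)\Delta_e\big)R_s(Z_s,de)\,ds .
\end{equation}
For a possible move, the segment from $Z_s$ to $Z_s+\Delta_e/N$ lies in $\cZ$. By the chain rule, Taylor's formula and Proposition~\ref{prop:der},
\begin{equation}\label{eq:taylor}
|\nabla_eF_s|+|N\nabla_eF_s-DF_s\Delta_e|\le C[F]\,\kappa(t-s,d_s(e))/N .
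\end{equation}
By \eqref{eq:Rbound}, the drift in \eqref{eq:master} is at most $C[F]\bar\kappa(t-s)/N$. The martingale has jumps at most $C[F]/N$ and quadratic variation at most $C[F]^2/N$. Since $F_0(Z_0)=F(z_t)$, the first claim follows, and Lemma~\ref{lem:mart} gives the second for $p\le N$. For $p>N$ use $|F(Z_t)-F(z_t)|\le2L[F]$.
\end{proof}

\section{Diffusion Limit}\label{sec:diff}

We now turn to the fluctuation process
\[
D_t^N=\sqrt N\,(Y_t^N-y_t).
\]
Let $W$ be a Gaussian white noise on $[0,\infty)\times S^2$ with intensity $R_s(z_s,de)\,ds$, and define
\begin{equation}\label{eq:G}
G_t=\int_0^t\!\!\int J_s(t;z_s,e)\,W(ds,de).
\end{equation}
This is the variation of constants formula for $\zeta_t(f)$, where $\zeta$ solves the OU equation
\[
d\zeta_t=Db_t(z_t)\zeta_t\,dt+\int\Delta_e\,W(dt,de),\qquad\zeta_0=0.
\]
It is the OU equation of \cite{TP}, written for our state space and with the parameters of the given network. By Proposition~\ref{prop:der} and \eqref{eq:Rbound},
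\begin{equation}\label{eq:Greg}
\E|G_t|^2\le C,\qquad \E|G_t-G_{t'}|^2\le C|t-t'|,
\end{equation}
and we take $G$ continuous. The warm-up time is $t_0=T_0+1$, which depends only on $L$ and the law of $d_*$.

\begin{theorem}[Uniform Functional Central Limit Theorem]\label{thm:clt}
Suppose that Assumption~\ref{ass} holds, and let $T\ge t_0$.
\begin{itemize}
\item[a)] For every nondegenerate performance measure, there is a coupling of $D^N$ and $G$ with
\[
\E\sup_{t_0\le t\le T}|D^N_t-G_t|\le C\,\frac{\log N\,\log(NT)}{\sqrt N}.
\]
\item[b)] For every performance measure, there is a coupling of $D^N$ and $G$ with
\[
\E\sup_{0\le t\le T}|D^N_t-G_t|\le C\,\frac{\log N\,\log(NT)}{N^{1/6}}.
\]
\end{itemize}
In each case the supremum itself obeys the bound with probability at least $1-1/(NT)$. The coupling may depend on $T$, but $C$ does not.
\end{theorem}

At a single time the logarithms can be removed. Let $\dK$ denote the largest difference between two distribution functions.

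\begin{theorem}[Uniform Berry--Esseen Bound]\label{thm:be}
Suppose that Assumption~\ref{ass} holds, and that the performance measure is scalar and nondegenerate. For all $t\ge t_0$ we have $c\le\mathrm{Var}(G_t)\le C$ and
\[
\dK(D^N_t,G_t)\le C/\sqrt N .
\]
If the $\phi_i$ are integer valued, then for all $t\ge t_0$ we also have $\dK(D_t^N,G_t)\ge c/\sqrt N$, and $\E|D^N_t-G_t|\ge c/\sqrt N$ in every coupling.
\end{theorem}

The proof of Theorem~\ref{thm:be} is in the Appendix. Its last statement shows that the power of $N$ in Theorem~\ref{thm:clt}a) is optimal.

We need two lemmas, also proved in the Appendix. Let $\chi(r)=\min(r_+,1)$. For an absolutely continuous $\varphi:[0,T]\to\RR^n$, let $\|\varphi\|_{H^1}^2=\int_0^T(|\varphi|^2+|\dot\varphi|^2)\,dt$.

\begin{lemma}[Warm-up]\label{lem:warm}
For all $t\ge T_0$, all $j$ and all $0\le k\le K_j$,
\[
\nu_j^{z_t}(k)\ge c,\qquad \tilde a_j(t):=N\int_{\mathrm{trips}} q_j\,\chi(t-u)\,dz_t\ge c .
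\]
\end{lemma}

\begin{lemma}[Steering the OU Process]\label{lem:steer}
Let the performance measure be nondegenerate. There is a linear map $\varphi\mapsto\hat\varphi$, from the functions in $H^1$ that vanish on $[0,T_0]$ into $L^2(R_s(z_s,de)\,ds)$, such that $\|\hat\varphi\|_{L^2}\le C\|\varphi\|_{H^1}$ and
\[
\int_0^t\!\!\int J_s(t;z_s,e)\,\hat\varphi(s,e)\,R_s(z_s,de)\,ds=\varphi(t),\qquad t\le T.
\]
If $\varphi$ vanishes up to some time, then so does $\hat\varphi$.
\end{lemma}

The proof of Theorem~\ref{thm:clt} has four steps.
\begin{itemize}
\item[1).] We reduce the claim to an $L^p$ bound at each point of a time grid.
\item[2).] We split the response to each move into dyadic time scales.
\item[3).] We replace the Gaussian noise by the jump noise, continuously in time. Steering turns this replacement into a continuity equation.
\item[4).] We bound the velocity in that equation and apply Lemma~\ref{lem:sup}.
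\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We treat both parts at once. In part a), put $\varepsilon=1$, $\tau=T_0$, $I=[t_0,T]$ and $O=0$. In part b), put $\varepsilon=N^{-1/6}$, $\tau=0$, $I=[0,T]$ and
\[
O_t=\varepsilon\int_0^t\ee^{-(t-v)}\,dB_v,
\]
where $B$ is an independent Brownian motion in $\RR^n$. We view $W$ and $B$ together as one isonormal Gaussian process $h\mapsto W(h)$ on a Hilbert space $\mathfrak H$.

In both parts there is a linear map $\varphi\mapsto\hat\varphi\in\mathfrak H$, defined on the functions in $H^1$ that vanish on $[0,\tau]$, with three properties. Shifting the noise by $\hat\varphi$ adds $\varphi$ to $G+O$. If $\varphi$ vanishes up to time $s$, then so does $\hat\varphi$. Finally,
\begin{equation}\label{eq:hat}
|\hat\varphi|\le C\varepsilon^{-1}\|\varphi\|_{H^1}.
\end{equation}
In part a) this is Lemma~\ref{lem:steer}. In part b) we shift $dB$ by $\varepsilon^{-1}(\dot\varphi+\varphi)\,dt$.

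\medskip\noindent\textbf{Step 1.} Let $p=2+\log(NT)$ and $\delta=p\,\varepsilon^{-2}N^{-1/2}\log N$. Let $\cT$ be the grid of mesh $1/N$ in $I$ that starts at the left endpoint. It is enough to couple the two processes on $\cT$ so that
\begin{equation}\label{eq:goal}
\max_{t\in\cT}\|D^N_t-G_t\|_p\le C\delta .
\end{equation}
Indeed, such a coupling extends to whole paths by conditional sampling. The oscillation of $D^N$ over a cell of the grid has $L^p$ norm at most $Cp/\sqrt N$, by \eqref{eq:osc}. That of $G$ has norm at most $C\sqrt{p/N}$, by \eqref{eq:Greg}, Dudley's bound and Gaussian concentration. As $|\cT|^{1/p}\le C$, we get $\|\sup_I|D^N-G|\|_p\le C\delta$. This gives the bound in expectation, and Markov's inequality gives the bound in probability.

We know that $\|D_t^N\|_p+\|G_t\|_p\le C\sqrt p$. If $p>N\varepsilon^2$, this already implies \eqref{eq:goal}. So we assume $p\le N\varepsilon^2$, and define the integer $\ell\ge0$ by
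\[
2^\ell\le N\varepsilon^2/p<2^{\ell+1}.
\]

\medskip\noindent\textbf{Step 2.} Put $J^{-1}_s=0$ and, for $0\le k\le\ell$,
\[
J_s^k(t;z,e)=\chi\big(2^k(t-(s\vee\tau))\big)\,J_s(t;z,e)\,\one_{\{d_s(e)\le2^\ell\}} .
\]
As a function of $t$, $J^k_s$ lies in $H^1$ and vanishes up to time $s\vee\tau$. Write $d=d_s(e)$. Let $\iota_0=1$, and let $\iota_k(r)=\one_{\{r\le2^{1-k}\}}$ for $k\ge1$. Proposition~\ref{prop:der} gives, for $t\in I$ with $t\ge s$,
\begin{align}
\|J_s^k\|_{H^1}^2&\le C(2^k+d)\,\one_{\{d\le 2^\ell\}},\label{eq:H1}\\
|J_s^k(t)-J_s^{k-1}(t)|&\le C\kappa(t-s,d)\,\iota_k(t-s),\label{eq:scale}\\
|J_s(t)-J_s^\ell(t)|&\le C\kappa(t-s,d)\big(\one_{\{d>2^\ell\}}+\one_{\{t-s\le2^{-\ell}\}}\big).\label{eq:rest}
\end{align}
Here we used that, when $s<\tau$, all the factors $\chi$ equal one on $I$. The first two $z$-derivatives satisfy the same bounds. By \eqref{eq:rest} and \eqref{eq:Rbound},
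\begin{equation}\label{eq:restvar}
\int_0^t\sup_{z\in\cZ}\int|J_s(t;z,e)-J^\ell_s(t;z,e)|^2R_s(z,de)\,ds\le C2^{-\ell}.
\end{equation}

Take $Z$ independent of the Gaussian noise. From now on, a bar over $J$ means evaluation at the mean field state. For $0\le s\le T$, define random vectors indexed by $t\in\cT$:
\begin{align*}
m_s(t)&=\frac1{\sqrt N}\int_0^s\!\!\int J^\ell_v(t;Z_{v-},e)\,\tN(dv,de),\\
g_s(t)&=G_t+O_t-\int_0^s\!\!\int\bar J_v^\ell(t;e)\,W(dv,de),\qquad\qquad U_s=m_s+g_s .
\end{align*}
Apply \eqref{eq:master} and \eqref{eq:taylor} to $F(z)=\sqrt N z(f)$. Together with \eqref{eq:restvar} and Lemma~\ref{lem:mart}, they give
\[
\|D^N_t-m_T(t)\|_p\le C\big(\sqrt{p2^{-\ell}}+p/\sqrt N\big)\le C\delta .
\]
Next, $\|O_t\|_p\le C\delta$, because in part b) we have $\|O_t\|_p\le C\varepsilon\sqrt p$ and $\varepsilon=\varepsilon^{-2}N^{-1/2}$. By \eqref{eq:restvar} again, $\|g_T(t)\|_p\le C\delta$. Hence
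\begin{equation}\label{eq:ends}
\|U_0(t)-G_t\|_p+\|U_T(t)-D^N_t\|_p\le C\delta,\qquad t\in\cT .
\end{equation}

\medskip\noindent\textbf{Step 3.} Let $H$ be a $C^\infty$ function with compact support on $(\RR^n)^{\cT}$. We drop the subscript $s$ from $J$, and $J$ without a bar is evaluated at $Z_s$. The Gaussian vector $g_s$ is independent of $Z$. The derivative in $s$ of its covariance matrix is
\[
\int\big((\bar J-\bar J^\ell)^{\otimes2}-\bar J^{\otimes2}\big)R_s(z_s,de).
\]
It\^o's formula for $m$, applied to the function $(s,x)\mapsto\E H(x+g_s)$, therefore gives
\begin{align}
\frac d{ds}\E H(U_s)={}&N\,\E\int\Big(H\big(U_s+\tfrac{J^\ell}{\sqrt N}\big)-H(U_s)-\nabla H(U_s)\cdot\tfrac{J^\ell}{\sqrt N}\Big)R_s(Z_s,de)\nonumber\\
&-\E\int\Big(\tfrac12\nabla^2H(U_s)[\bar J^\ell,\bar J^\ell]+\nabla^2H(U_s)[\bar J-\bar J^\ell,\bar J^\ell]\Big)R_s(z_s,de).\label{eq:interp}
\end{align}
For $\alpha\in[0,1]$ put $J^{k,\alpha}=(1-\alpha)J^{k-1}+\alpha J^k$. Telescoping over the scales,
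\begin{align*}
H\big(U_s+\tfrac{J^\ell}{\sqrt N}\big)-H(U_s)&=\frac1{\sqrt N}\sum_{k=0}^\ell\int_0^1\nabla H\big(U_s+\tfrac{J^{k,\alpha}}{\sqrt N}\big)\cdot(J^k-J^{k-1})\,d\alpha,\\
\tfrac12\nabla^2H[\bar J^\ell,\bar J^\ell]&=\sum_{k=0}^\ell\nabla^2H[\bar J^k-\bar J^{k-1},\bar J^{k,1/2}].
\end{align*}

Suppose that $\varphi\in H^1$ vanishes up to time $s\vee\tau$. Shifting the noise by $\hat\varphi$ does not change the integral over $[0,s]$ in $g_s$, so it adds $\varphi$ to $U_s$. Conditionally on $Z$, the Cameron--Martin formula and Gaussian integration by parts give
\[
\E\nabla H(U_s+\varphi)=\E\big[\nabla H(U_s)\,\ee^{W(\hat\varphi)-|\hat\varphi|^2/2}\big],\qquad
\E\big[\nabla^2H(U_s)\varphi\big]=\E\big[\nabla H(U_s)\,W(\hat\varphi)\big].
\]
In these formulas $\varphi$ may depend on $Z$. Write $\mathcal R(h)=\ee^{W(h)-|h|^2/2}-1-W(h)$. Substituting in \eqref{eq:interp}, we obtain
\[
\frac d{ds}\E H(U_s)=\E\big[\nabla H(U_s)\cdot(V_s^1+V_s^2+V_s^3)\big],
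\]
where
\begin{align*}
V^1_s(t)&=W\big(\Theta_{s,t}(Z_s)-\Theta_{s,t}(z_s)\big),\\
V^2_s(t)&=\sqrt N\sum_{k=0}^\ell\int\!\!\int_0^1(J^k-J^{k-1})(t)\,\mathcal R\Big(\widehat{J^{k,\alpha}}/\sqrt N\Big)\,d\alpha\,R_s(Z_s,de),\\
V^3_s(t)&=-\int(\bar J-\bar J^\ell)(t)\,W\Big(\widehat{\bar J^\ell}\Big)\,R_s(z_s,de).
\end{align*}
In the first line, $W$ acts on each of the $n$ components of
\[
\Theta_{s,t}(z)=\sum_{k=0}^\ell\int(J^k-J^{k-1})(t;z,e)\,\widehat{J^{k,1/2}}(z,e)\,R_s(z,de)\in\mathfrak H^n .
\]

\medskip\noindent\textbf{Step 4.} All three terms vanish for $s>t$. Put
\[
w(r)=\bar\kappa(r)\sum_{k=0}^\ell2^k\iota_k(r),\qquad\text{so that}\qquad\int_0^\infty w(r)\,dr\le C(1+\ell)\le C\log N .
\]
By \eqref{eq:hat}, \eqref{eq:H1}, \eqref{eq:scale} and \eqref{eq:Rbound}, we have $[\Theta_{s,t}]\le C\varepsilon^{-1}w(t-s)$. Given $Z$, the vector $V_s^1(t)$ is centered Gaussian. Proposition~\ref{prop:conc} thus gives
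\[
\|V^1_s(t)\|_p\le C\sqrt p\,\|\Theta_{s,t}(Z_s)-\Theta_{s,t}(z_s)\|_p\le Cp\,\varepsilon^{-1}N^{-1/2}\,w(t-s).
\]

For the second term, the inequality $|\ee^x-1-x|\le x^2\ee^{|x|}$ and H\"older's inequality show that $\|\mathcal R(h)\|_p\le Cp|h|^2$ whenever $p|h|^2$ is bounded by a constant. For $h=\widehat{J^{k,\alpha}}/\sqrt N$, the bounds \eqref{eq:hat} and \eqref{eq:H1} give
\[
p|h|^2\le \frac{Cp\,2^\ell}{N\varepsilon^2}\le C\qquad\text{and}\qquad|h|^2\le\frac{C\,2^k(1+d)}{N\varepsilon^2}.
\]
We condition on $Z$ and use Minkowski's inequality, \eqref{eq:scale} and \eqref{eq:Rbound}. This yields
\[
\|V^2_s(t)\|_p\le Cp\,\varepsilon^{-2}N^{-1/2}\,w(t-s).
\]

Only moves with $d\le2^\ell$ contribute to the third term. By \eqref{eq:H1} and \eqref{eq:rest},
\[
\|V_s^3(t)\|_p\le C\varepsilon^{-1}\sqrt{p2^\ell}\,\one_{\{t-s\le2^{-\ell}\}}.
\]
The integral of this bound over $s\le t$ is at most $C\varepsilon^{-1}\sqrt{p2^{-\ell}}\le Cp\,\varepsilon^{-2}N^{-1/2}$.

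Altogether, $\int_0^T\|V^1_s(t)+V^2_s(t)+V^3_s(t)\|_p\,ds\le C\delta$ for every $t\in\cT$. The three bounds also give the square integrability required in Lemma~\ref{lem:sup}. That lemma provides a coupling of $U_0$ and $U_T$ with $\|U_T(t)-U_0(t)\|_p\le C\delta$ for all $t\in\cT$. We glue it to the joint laws of $(G,U_0)$ and $(U_T,D^N)$. Then \eqref{eq:ends} gives \eqref{eq:goal}.
\end{proof}

\section{Extensions}\label{sec:ext}

Since the constants do not depend on time, we may let $t\to\infty$ with $N$ fixed. We do this for a daily or weekly pattern. Say that the data have period $\omega$ if the rates $\lambda_i(t)$, and the laws of $(u-t,q)$ under $\pi^\pm_{i,t}$, are $\omega$-periodic in $t$.

\begin{corollary}[Periodic Demand]\label{cor:per}
Suppose that Assumption~\ref{ass} holds and that the data have period $\omega$. There is an $\omega$-periodic function $y^*$, which depends on the initial state only through $M$, such that $|y_t-y^*_t|=o(1/t)$ uniformly in $N$. If the performance measure is scalar and nondegenerate, there is also an $\omega$-periodic function $\Sigma^*$ with values in $[c,C]$ such that
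\[
\limsup_{t\to\infty}\ \dK\Big(\sqrt N(Y^N_t-y_t^*),\ \mathrm{Normal}(0,\Sigma^*_t)\Big)\le\frac C{\sqrt N}.
\]
\end{corollary}

\begin{proof}
Call a solution $z'$ of \eqref{eq:ode} in $\cZ$ admissible if it has mass $M/N$ and $z_0'(d_0>r)\le L\beta(r)$ for all $r\ge0$. By \eqref{eq:mid} and Proposition~\ref{prop:mix}c), two admissible solutions differ at time $t$ by at most
\[
\epsilon(t)=L\rho(t/2)+4L\beta(t/2).
\]
This function is nonincreasing and integrable, so it is $o(1/t)$.

Let $z^{(k)}_t$ be $z_{t+k\omega}$ with every $u$ decreased by $k\omega$. This is again a solution. It is admissible by Proposition~\ref{prop:mix}a) and \eqref{eq:mid} with $z'=0$. Comparing $z$ with $z^{(l)}$ at time $t+k\omega$ gives $\|z_t^{(k)}-z_t^{(k+l)}\|\le\epsilon(t+k\omega)$. So $z_t^{(k)}$ has a limit $z_t^*$ for every real $t$, and $\|z_t-z_t^*\|\le\epsilon(t)$ for $t\ge0$. The corresponding $y^*$ is periodic. It is the same for all initial states with $M$ bikes that satisfy v), since these give admissible solutions.

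Extend the data periodically to negative times, and put
\[
\Sigma_t^*=\int_{-\infty}^t\int J_s(t;z^*_s,e)^2R_s(z_s^*,de)\,ds .
\]
As a function of the state, the inner integral is bounded by $C\bar\kappa(t-s)$ and has Lipschitz constant $C\bar\kappa(t-s)$. Hence $\mathrm{Var}(G_t)-\Sigma_t^*\to0$, and Theorem~\ref{thm:be} completes the proof.
\end{proof}

When the data are constant in time, $y^*$ and $\Sigma^*$ are constant, and the corollary is a Berry--Esseen bound in steady state. No product form is needed.

\section{Conclusion}\label{sec:conc}

Under Assumption~\ref{ass}, Gaussian confidence intervals for the proportion of empty stations, the proportion of full stations and the number of bikes in circulation have coverage error $O(N^{-1/2})$ at every time after a fixed warm-up. The Gaussian approximation of their sample paths remains valid for horizons with $\log T=o(\sqrt N/\log N)$.

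Several questions remain. We do not know whether the factor $\log N$ in Theorem~\ref{thm:clt}a) is needed. During the warm-up we have proved only the exponent $1/6$, and we do not claim that it is sharp. Our constants grow quickly with $L$, so the bounds describe orders of magnitude and are not numerical guarantees for a particular city. Finally, we have not treated sparse routing or the repositioning model of \cite{TP}. With repositioning, the linearized drift need not be a Markov generator.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
For a bounded function $g$ on $S$, write $g_{j,k}=\pi_t^{j,k}(g)$. By \eqref{eq:R},
\begin{align*}
b_t(z)(g)={}&\sum_j\lambda_j(t)\sum_{k=1}^{K_j}\big(z(j,k)-z(j,k+1)\big)(g_{j,0}-g_{j,k})\\
&+\sum_j\int h_j(t,x)\sum_{k=0}^{K_j}\nu_j^z(k)\big(g_{j,k+1}-g(x)\big)\,z(dx).
\end{align*}
The derivative with respect to $z(j,k)$ is
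\[
\lambda_j(t)(g_{j,k-1}-g_{j,k})+a_j(t,z)(g_{j,k+1}-g_{j,k}).
\]
The derivative in the direction of a trip $x$ is $\sum_jh_j(t,x)\sum_k\nu_j^z(k)(g_{j,k+1}-g(x))$. These are the values of $Q_t^zg$. The formula for $D\Psi$ follows from the variational equation. Since $b_t$ is quadratic, $b_t(z)-b_t(z')=Db_t(\frac{z+z'}2)(z-z')$, which gives \eqref{eq:mid}. Finally, $b_t(0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
\textbf{Part a).} The spare bike jumps at rate at most $2L^2$. Let $r\ge0$ and $t\ge s+d_s(x)$. If its remaining cruise time at $t$ exceeds $r$, then at some time $v\in(s,t]$ it started a trip with $u>t+r$. By iii), the expected number of such jumps is at most
\[
2L^2\int_s^t\PP(d_*>t+r-v)\,dv\le2L^2\,\E(d_*-r)_+ .
\]
Take $\beta(r)=\min\{1,2L^2\E(d_*-r)_+\}$ for $r\ge0$, and $\beta(r)=1$ for $r<0$. It is integrable on $[0,\infty)$ because $\E d_*^2<\infty$.

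\medskip\noindent\textbf{Part b).} Choose $r_0\ge 0$ with $\beta(r_0)\le1/2$, and put $T_0=r_0+1+L(L+2)$. Let $t\ge s+d_s(x)+T_0$ and $s'=t-T_0$. Say that the bike is \emph{at} station $i$ if it is docked there or is just arriving there. By a) and ii), with probability at least $\frac12(1-\ee^{-1/L})$ it is at some station at some time in $[s',s'+r_0+1]$.

A bike at station $i$ starts a trip from $i$ within one time unit with probability at least $c$. Indeed, if it does not leave at once, it suffices that during this time the clock of rate $\lambda_i\ge1/L$ rings $L$ times and the clock of rate $a_i\le L^2$ does not ring. Given the past, the trip has law $\pi^-_{i,v}$ or $\pi^+_{i,v}$, where $v$ is its starting time. By ii) and iv), with probability at least $cP_{ij}$ the next arrival is at $j$ and takes place within $L+2$ time units.

We apply this $m-1$ times, using the strong Markov property. For the $m$-th trip we ask only that it start within one time unit and cruise for at most $L$. Its value of $u$ then lies in $[s',t-1]$. It ends at $j$ at time $v\in[t-1,t]$ with density
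\[
q_j\,\ee^{-|q|(v-u)}\ge L^{-1}\ee^{-LT_0}\,q_j/|q| .
\]
Summing over the intermediate stations and using iv), we find that
\begin{equation}\label{eq:minor}
\PP(\text{this $m$-th arrival is at $j$ and occurs in }dv)\ge\frac cN\,dv,\qquad v\in[t-1,t].
\end{equation}
The intensity of all arrivals at $j$ at time $v$ is $(\delta_x\Phi_{s,v})(h_j(v,\cdot))$, so b) follows.

\medskip\noindent\textbf{Part c).} After an arrival, the law of the future depends only on the station and the time of the arrival. So \eqref{eq:minor} gives a probability measure $\mu_t$, independent of $x$, and a constant $c_1\in(0,1)$ such that
\begin{equation}\label{eq:doeblin}
\delta_x\Phi_{s,t}\ge c_1\mu_t\qquad\text{whenever }t\ge s+d_s(x)+T_0 .
\end{equation}

We couple two spare bikes started at the two ends of $e$. Put $\tau_0=s$ and $\tau_{k+1}=\tau_k+\xi_k+T_0$, where $\xi_k$ is the larger of their remaining cruise times at $\tau_k$. Given the past at $\tau_k$, \eqref{eq:doeblin} lets us couple the two paths on $[\tau_k,\tau_{k+1}]$ so that they end at the same point with probability at least $c_1$. Let $k_*$ be the first $k\ge1$ for which the bikes agree at $\tau_k$. From then on they move together.

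By a), for $k\ge1$,
\[
\PP(k_*>k,\ \xi_k>r)\le\PP(k_*>k-1,\ \xi_k>r)\le2(1-c_1)^{k-1}\beta(r).
\]
We have $\tau_{k_*}-s-d_s(e)=T_0+\sum_{1\le k<k_*}(\xi_k+T_0)$ and $\sum_{k\ge1}\frac1{k(k+1)}=1$. Hence, for $r\ge0$,
\[
\PP\big(\tau_{k_*}-s-d_s(e)>T_0+r\big)\le2\sum_{k\ge1}(1-c_1)^{k-1}\,\beta\Big(\frac r{k(k+1)}-T_0\Big).
\]
The right side is nonincreasing in $r$, and its integral is at most $C\sum_kk(k+1)(1-c_1)^{k-1}<\infty$. Let $\rho(T_0+r)$ be twice the minimum of this bound and $1$, and let $\rho=2$ below $T_0$. Since $\|\Delta_e\Phi_{s,t}\|\le2\PP(\tau_{k_*}>t)$, this proves c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:der}]
We work in the environment $\Psi_{s,\cdot}(z)$. Fix directions $\zeta_1,\zeta_2,\zeta_3$, and write $\zeta_a(t)=\zeta_a\Phi_{s,t}$ and $\zeta_{ab}(t)=D^2\Psi_{s,t}(z)[\zeta_a,\zeta_b]$. Since $D^3b_v=0$, the variational equations give
\begin{align}
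\zeta_{12}(t)&=\int_s^tD^2b_v[\zeta_1(v),\zeta_2(v)]\,\Phi_{v,t}\,dv,\label{eq:D2}\\
D^3\Psi_{s,t}(z)[\zeta_1,\zeta_2,\zeta_3]&=\int_s^t\big(D^2b_v[\zeta_1,\zeta_{23}]+D^2b_v[\zeta_2,\zeta_{13}]+D^2b_v[\zeta_3,\zeta_{12}]\big)\Phi_{v,t}\,dv,\nonumber
\end{align}
where the arguments in the last integral are evaluated at time $v$. By \eqref{eq:Rbound} and Proposition~\ref{prop:mix}c),
\[
\big\|D^2b_v[\zeta,\zeta']\,\Phi_{v,t}\big\|\le C\bar\rho(t-v)\,\|\zeta\|\,\|\zeta'\| .
\]
Markov kernels do not increase the norm, and $\bar\rho$ is integrable. This proves $\|D^l\Psi_{s,t}\|\le C$.

Now take $\zeta_1=\Delta_e$, $d=d_s(e)$ and $\|\zeta_2\|,\|\zeta_3\|\le1$. Put $k_1(r)=\rho(r-d)$ and $k_{l+1}(r)=\int_0^r\bar\rho(r-v)k_l(v)\,dv$. The formulas above bound each of the three derivatives by $C(k_1+k_2+k_3)(t-s)$. Each of $k_1,k_2,k_3$ is at most $C$ and has integral at most $C(1+d)$. Splitting the convolution at $r/2$ gives
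\[
k_{l+1}(r)\le C\sup_{v\ge r/2}k_l(v)+C(1+d)\bar\rho(r/2).
\]
Hence $k_1+k_2+k_3\le C\kappa(\cdot,d)$. The bounds on $J$ follow at once. Those on $\partial_tJ$ follow from
\[
\partial_tJ_s(t;z,e)=Db_t(\Psi_{s,t}(z))\big[D\Psi_{s,t}(z)\Delta_e\big](f)
\]
and the boundedness of $Db_t$ and $D^2b_t$ on $\cZ$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
By \eqref{eq:mid} with $z'=0$, we have $z_t=z_0\Phi_{0,t}$ in the environment $z/2$. The measure $z_0$ has mass at least $1/L$ and is carried by $\{d_0=0\}$. So Proposition~\ref{prop:mix}b) gives $a_j(t,z_t)\ge c$ for almost all $t\ge T_0-1$.

The vector $\nu_j^{z_t}$ solves the forward equation of a birth and death chain on $\{0,\dots,K_j\}$ with rates $a_j(t,z_t)$ and $\lambda_j(t)$. For $t\ge T_0$, both rates lie in $[c,C]$ almost everywhere on $[t-1,t]$. The chain therefore goes from any state to any state over this interval with probability at least $c$. This is the first claim.

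Trips end at rate at most $L$, so $\tilde a_j(t)\ge\ee^{-L}a_j(t-1,z_{t-1})$. This gives the second claim for almost all $t\ge T_0$, and $\tilde a_j$ is continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Let $t\ge T_0$, and abbreviate $R_t=R_t(z_t,\cdot)$, $R^j_t=R^j_t(z_t,\cdot)$ and $Q_t=Q_t^{z_t}$. Define probability measures on the trips by
\[
\vartheta_{j,t}=N q_j\,\chi(t-u)\,z_t/\tilde a_j(t).
\]
A trip created at time $t$ has $\chi(t-u)=0$. So, on the trips, \eqref{eq:ode} gives
\[
\frac d{dt}\big(\chi(t-u)z_t\big)=\big(\chi'(t-u)-|q|\chi(t-u)\big)z_t .
\]
Together with Lemma~\ref{lem:warm}, this shows that
\begin{equation}\label{eq:theta}
\vartheta_{j,t}+|\dot\vartheta_{j,t}|\le CN\,h_j(t,\cdot)\,z_t .
\end{equation}
Put $c_{jk}(t)=f(j,k)^\top A^{-1}\varphi(t)$ and
\[
\eta_t=\frac1N\sum_{j}\sum_{k=1}^{K_j}c_{jk}(t)\big(\delta_{(j,k)}-\vartheta_{j,t}\big).
\]
Then $\eta_{T_0}=0$ and $\eta_t(f)=\varphi(t)$. Also $|c_{jk}|\le C|\varphi|$ and $|\dot c_{jk}|\le C|\dot\varphi|$.

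For a signed measure $\varrho$ on the moves, write $\partial\varrho=\int\Delta_e\,\varrho(de)$. We claim that
\begin{equation}\label{eq:flow}
\dot\eta_t-\eta_tQ_t=\partial\varrho_t\qquad\text{with}\qquad|\varrho_t|\le C\big(|\varphi(t)|+|\dot\varphi(t)|\big)R_t,
\end{equation}
where $\varrho_t$ is linear in $(\varphi(t),\dot\varphi(t))$.

Call a measure \emph{$j$-feasible} if it equals $\partial\varrho$ with $|\varrho|\le CR^j_t$. Suppose that $|\vartheta|\le CNh_j(t,\cdot)z_t$ and $1\le k\le K_j+1$. By \eqref{eq:R} and Lemma~\ref{lem:warm}, the following two measures are $j$-feasible:
\[
\tfrac1N\big(\vartheta(S)\pi_t^{j,k}-\vartheta\big)=\partial\big(\tfrac1N\vartheta\otimes\pi_t^{j,k}\big),\qquad
\tfrac1N\big(\pi_t^{j,0}-\pi_t^{j,1}\big)=\partial\big(\tfrac1N\delta_{(j,1)}\otimes\pi_t^{j,0}\big).
\]
By \eqref{eq:theta}, the first formula applies to $\vartheta_{j,t}$ and to $\dot\vartheta_{j,t}$, which has mass zero. So $N^{-1}(\pi_t^{j,k}-\vartheta_{j,t})$ and $N^{-1}\dot\vartheta_{j,t}$ are $j$-feasible. Taking differences, we see that $N^{-1}(\pi_t^{j,k\pm1}-\pi_t^{j,k})$ is $j$-feasible for $1\le k\le K_j$. Hence so is $N^{-1}\delta_{(j,k)}Q_t$.

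Since $\sum_jR^j_t=R_t$, this accounts for all terms of $\dot\eta_t-\eta_tQ_t$ except
\[
\frac1N\sum_{j,k}c_{jk}(t)\,\vartheta_{j,t}Q_t=(\psi z_t)Q_t .
\]
Here $\psi$ is a function that vanishes on the docks, and $|\psi|\le C|\varphi(t)|$ by \eqref{eq:theta}. Comparing the definition of $Q_t$ with \eqref{eq:R}, we get $(\psi z_t)Q_t=\partial(\psi(x)R_t(dx,dx'))$. This proves \eqref{eq:flow}.

Let $\hat\varphi$ be the density of $\varrho_t(de)\,dt$ with respect to $R_t(de)\,dt$ on $[T_0,T]$, and let $\hat\varphi=0$ at other times. The norm bound follows from \eqref{eq:flow}, because $R_t$ has mass at most $C$. Variation of constants gives
\[
\eta_t=\int_{T_0}^t\int\hat\varphi(s,e)\,\Delta_e\Phi_{s,t}\,R_s(de)\,ds .
\]
Evaluating both sides on $f$ gives the required identity. The last statement of the lemma is clear from \eqref{eq:flow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:be}]
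Fix $t\ge t_0$ and write $J_s=J_s(t;z,e)$. Let $\sigma_s^2=\int J_s(t;z_s,e)^2R_s(z_s,de)$, so that $\Sigma:=\mathrm{Var}(G_t)=\int_0^t\sigma_s^2\,ds\le C$. A pickup from the dock $(j,k)$ has $J_s=-f(j,k)+O(t-s)$. By Lemma~\ref{lem:warm} and nondegeneracy, $\sigma_s^2\ge c$ when $t-s$ is below a small constant. Thus
\begin{equation}\label{eq:varlow}
\int_s^t\sigma_v^2\,dv\ge c\min(t-s,1),\qquad\text{and in particular }\Sigma\ge c .
\end{equation}

Let $|\theta|\le c_0\sqrt N$, where the constant $c_0\le1$ is so small that $|\theta J_s|\le\sqrt N$ always holds. Define
\[
\psi_s(z)=N\int\Big(\ee^{\ii\theta J_s/\sqrt N}-1-\frac{\ii\theta J_s}{\sqrt N}\Big)R_s(z,de),\qquad F^s=\psi_s-\psi_s(z_s),
\]
and $\gamma_s=\exp\int_s^t\psi_v(z_v)\,dv$. By Proposition~\ref{prop:der} and \eqref{eq:Rbound}, $[F^s]\le C\theta^2\bar\kappa(t-s)$. Taylor's formula gives
\[
\mathrm{Re}\,\psi_s(z_s)\le-\theta^2\sigma_s^2/4,\qquad\big|\psi_s(z_s)+\theta^2\sigma_s^2/2\big|\le C|\theta|^3N^{-1/2}\bar\kappa(t-s).
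\]
With \eqref{eq:varlow}, we obtain
\begin{equation}\label{eq:gamma}
|\gamma_s|\le\ee^{-c\theta^2\min(t-s,1)},\qquad\big|\gamma_0-\ee^{-\theta^2\Sigma/2}\big|\le C|\theta|^3N^{-1/2}\ee^{-c\theta^2}.
\end{equation}

Let $\Xi_s=\sqrt N(\Psi_{s,t}(Z_s)-z_t)(f)$ and $\cE_s=\gamma_s\ee^{\ii\theta\Xi_s}$. Then $\cE_0=\gamma_0$ and $\cE_t=\ee^{\ii\theta D^N_t}$. By \eqref{eq:master} and \eqref{eq:taylor}, $\Xi$ has derivative $-\sqrt N\int J_sR_s(Z_s,de)$ between moves, and its jumps are $N^{-1/2}J_s+O(N^{-3/2}\kappa(t-s,d_s(e)))$. So the drift of $\cE_s$ is
\begin{equation}\label{eq:Edrift}
\cE_s\Big(F^s(Z_s)+O\big(|\theta|N^{-1/2}\bar\kappa(t-s)\big)\Big).
\end{equation}
By \eqref{eq:gamma}, $\int_0^t|\gamma_s|\bar\kappa(t-s)\,ds\le C/(1+\theta^2)$. Therefore
\begin{equation}\label{eq:first}
\big|\E\ee^{\ii\theta D_t^N}-\gamma_0\big|\le\int_0^t\big|\E[\cE_sF^s(Z_s)]\big|\,ds+\frac{C|\theta|}{\sqrt N(1+\theta^2)} .
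\end{equation}

A direct bound on the integrand would cost a logarithm, so we expand once more. Fix $s$ and put $\Gamma_v=F^s(\Psi_{v,s}(Z_v))$ for $v\le s$. Then $\Gamma_0=0$ and $\Gamma_s=F^s(Z_s)$. Propositions~\ref{prop:der} and~\ref{prop:conc} give
\[
\|\Gamma_v\|_2\le C[F^s]N^{-1/2},\qquad\|F^v(Z_v)\|_2\le C\theta^2\bar\kappa(t-v)N^{-1/2}.
\]
By \eqref{eq:taylor}, the drift of $\Gamma$ is at most $C[F^s]\bar\kappa(s-v)/N$, and its jumps are at most $C[F^s]\kappa(s-v,d_v(e))/N$. The jumps of $\cE$ are at most $C|\gamma_v||\theta|/\sqrt N$. The product rule, \eqref{eq:Edrift} and the Cauchy--Schwarz inequality now give
\begin{align*}
\big|\E[\cE_s\Gamma_s]\big|&\le C[F^s]\int_0^s|\gamma_v|\Big(\frac{\theta^2+|\theta|}N\,\bar\kappa(t-v)+\frac{\bar\kappa(s-v)}N+\frac{|\theta|\,\bar\kappa(s-v)}{\sqrt N}\Big)dv\\
&\le\frac{C\theta^2(1+|\theta|)}{\sqrt N}\,\bar\kappa(t-s)\int_0^s|\gamma_v|\,\bar\kappa(s-v)\,dv .
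\end{align*}
In the second line we used $|\theta|\le\sqrt N$ and $\bar\kappa(t-v)\le\bar\kappa(s-v)$. We integrate in $s$ and separate the regions $t-v\le1$ and $t-v>1$:
\[
\int_0^t\!\!\int_0^s|\gamma_v|\,\bar\kappa(t-s)\bar\kappa(s-v)\,dv\,ds\le C\int_0^1r\,\ee^{-c\theta^2r}dr+C\ee^{-c\theta^2}\le\frac C{1+\theta^4}.
\]
Combining this with \eqref{eq:gamma} and \eqref{eq:first}, we find
\[
\big|\E\ee^{\ii\theta D^N_t}-\ee^{-\theta^2\Sigma/2}\big|\le\frac{C|\theta|}{\sqrt N(1+\theta^2)},\qquad|\theta|\le c_0\sqrt N .
\]
Esseen's smoothing inequality \cite[Section XVI.3]{Fel} then gives
\[
\dK(D^N_t,G_t)\le\frac1\pi\int_{|\theta|\le c_0\sqrt N}\frac{|\E\ee^{\ii\theta D^N_t}-\ee^{-\theta^2\Sigma/2}|}{|\theta|}\,d\theta+\frac C{\sqrt{N\Sigma}}\le\frac C{\sqrt N}.
\]

If the $\phi_i$ are integer valued, then $D_t^N$ takes its values in a translate of $N^{-1/2}\mathbb Z$. The density of $G_t$ is at least $c$ on $[-2,2]$. An open gap of the lattice inside this interval has probability zero for $D^N_t$ and at least $c/\sqrt N$ for $G_t$. This gives the lower bound on $\dK$. The same density bound shows that the expected distance from $G_t$ to the lattice is at least $c/\sqrt N$, which gives the lower bound for couplings.
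\end{proof}

\end{document}
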